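# THE PRICE OF FEEDBACK IN ESTIMATING A MARKER-DEPENDENT COUNTING PROCESS INTENSITY AND ITS DERIVATIVES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The partial likelihood of a counting process has the same form whether exposures and markers are fixed in advance or respond to past events. We show that the attainable accuracy is not the same, and we determine the worst-case loss. Let the intensity function depend on time and $k$ markers and lie in a known Hölder ball of order $\beta$, and let the total exposure be at most $n$. The benchmark is the pointwise minimax error that the realized design would give had it been fixed in advance. If $k=0$ or $\beta\le1$, the benchmark is attainable once the exposure is discounted by $\log n$. If $k\ge1$ and $\beta>1$, the necessary and sufficient discount is of order $n^{k/(2\beta+k)}$, for the intensity and for every derivative of order below $\beta$. In this case we also find the worst-case minimax error for the intensity among designs with benchmark at most $\varepsilon$. The answer is exact up to constants, apart from a logarithmic factor at exceptional pairs $(k,\beta)$. For one marker and $\beta=2$ it is $\min(\varepsilon^{1/2},n^{1/14}\varepsilon)$. One estimator, built from local partial likelihood ratios, attains all the upper bounds.

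*Key words and phrases:* Adaptive design, counting process, derivative estimation, innovation theorem, internal covariate, local polynomial methods, minimax rate, modulus of continuity, multiplicative intensity model, partial likelihood.

## 1. Introduction

In the multiplicative intensity model of Aalen (1978), exposures and covariates need only be predictable. A dose can be revised after adverse events, or an intervention tightened when case counts rise, and the partial likelihood remains the one that a fixed design would produce. This suggests that the data can be analyzed as if the realized design had been chosen in advance. We ask how far this is true when the intensity function is estimated nonparametrically.

Chen (2011) estimated an intensity function of time, and its derivatives, by maximizing a local partial likelihood. He proved asymptotic normality and automatic boundary correction when the normalized exposure has a deterministic limit. For intensities that also depend on markers, McKeague and Utikal (1990), Nielsen and Linton (1995), and Comte, Gaïffas, and Guilloux (2011) developed estimators for independent subjects. Delattre and Gaïffas (2011) dropped all stability assumptions in regression with martingale errors. They obtained random rates, determined by the realized design, for smoothness at most one, and noted serious technical difficulties in passing to local polynomials and higher smoothness.

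For a fixed design, however irregular, the best accuracy is given by a modulus of continuity (Donoho and Liu (1991); Donoho (1994)). This modulus underlies honest inference conditional on the design (Armstrong and Kolesár (2018)), and it can be evaluated at the realized design whatever rule generated it. In linear models, adaptive sampling is known to carry a cost that grows with the dimension and with the logarithm of the sample size; see Lai and Wei (1982), Khamaru et al. (2021), and Lattimore (2023), who also treats kernel regression. To our knowledge, the cost for Hölder functions of several variables with smoothness above one has not been determined.

We determine it here. The intensity is a function of time and $k\ge1$ markers in a known Hölder ball of order $\beta>1$, the total exposure is at most $n$, and the design is any predictable one. At a point with positive time and interior marker values, the worst-case losses are as follows.

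1. The fixed-design accuracy is attainable, up to a constant, if and only if the exposure is first discounted by a factor of order at least $n^{k/(2\beta+k)}$. This holds for every derivative of order below $\beta$ (Theorem 5.1).
2. Among designs that guarantee fixed-design accuracy $\varepsilon$, the minimax error for the intensity has the explicit order $R_n(\varepsilon)$ given in (4.1). A gap of $(\log n)^{1/4}$ remains only when $k/(2\beta)$ is an integer less than $\beta-1$ (Theorem 5.2).
3. The effect of a marker can be impossible to estimate consistently, although every design that the rule can produce would give a polynomial rate if fixed in advance (Corollary 5.3).

The lower bounds hold even when the feedback rule is known. By contrast, a discount of $\log n$ suffices when $\beta\le1$ or $k=0$. With two or more variables, smoothness one is therefore a real threshold and not a limitation of technique.

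Two ideas drive the proofs. For the lower bounds, a marker tracks the running estimate of a small random trend, so that a marker effect and a trend give exactly the same law for the data. This is a form of the classical confounding of true and apparent contagion (Feller (1943)). It is related to the bias of Nickell (1981) and to the constructions for linear models cited above. For the upper bounds, an entropy argument in all $k+1$ variables would give the discount $n^{(k+1)/(2\beta+k+1)}$. We remove one dimension by showing that two intensities can be confused only through exposure near the set where they cross, which is locally no larger than a hypersurface.

Section 2 describes the model and the benchmark. The estimator is defined in Section 3, and its error bounds are proved in Section 4. Section 5 shows that they are sharp. Section 6 gives examples and the version for regression, and Section 7 concludes. A geometric lemma is proved in the Appendix.

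## 2. Multiplicative Intensity Counting Process with Markers

Let $k\ge0$, $d=k+1$, and $\mathcal X=[0,1]^d$. We observe a multivariate counting process $(N_i)$ on $[0,1]$ with finitely many components. We also observe predictable exposure processes $Y_i\ge0$ and predictable marker processes $Z_i\in[0,1]^k$. Under $P_\alpha$, the intensity process of $N_i$ is
$$
Y_i(t)\,\alpha(X_i(t)),\qquad X_i(t)=(t,Z_i(t)).
$$
We call such a family of laws a *design*. It is *fixed* if all $Y_i$ and $Z_i$ are deterministic. Define the exposure measure $\mu$ and the event measure $N$ on $\mathcal X$ by
$$
\int\phi\,d\mu=\sum_i\int_0^1\phi(X_i(t))Y_i(t)\,dt,\qquad
\int\phi\,dN=\sum_i\int_0^1\phi(X_i(t))\,dN_i(t).
$$
Up to a term free of $f$, the log-partial likelihood is $\ell(f)=\int\log f\,dN-\int f\,d\mu$.

Fix $\beta>0$, and let $p$ be the largest integer less than $\beta$. For a multi-index $\nu$, let $g^{(\nu)}$ be the corresponding partial derivative of $g:\mathbb R^d\to\mathbb R$. Put
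$$
[g]_\beta=\max_{|\nu|=p}\sup_{x\ne x'}\frac{|g^{(\nu)}(x)-g^{(\nu)}(x')|}{|x-x'|^{\beta-p}},\qquad
\|g\|_\beta=\max\Big\{[g]_\beta,\ \max_{|\nu|\le p}\|g^{(\nu)}\|_\infty\Big\},
$$
and $\mathcal H=\{g:\|g\|_\beta\le1\}$. Two conditions are assumed throughout.

- **C1.** (Smooth intensity). The function $\alpha$ belongs to $\mathcal A=\{f\in\mathcal H:f\ge0\}$.
- **C2.** (Exposure budget). On every sample path $\mu(\mathcal X)\le n$, where $n\ge3$.

Other Hölder radii reduce to radius one by rescaling the $Y_i$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\beta$ and $k$.

Write $\|g\|_\mu^2=\int g^2d\mu$. For $x\in\mathcal X$ and $|\nu|\le p$, the *fixed-design accuracy* of $\mu$ is
$$
\omega_\nu(x;\mu)=\sup\{|g^{(\nu)}(x)|:\ g\in\mathcal H,\ \|g\|_\mu\le1\}. \tag{2.1}
$$
It is positive, and $n^{-1/2}\le\omega_0\le1$. The name is justified by the following version of a result of Donoho and Liu (1991).

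**Proposition 2.1.** *For every fixed design, the minimax root mean square error for $\alpha^{(\nu)}(x)$ over $\mathcal A$ lies between $\omega_\nu(x;\mu)/14$ and $2\omega_\nu(x;\mu)$.*

**Proof.** The set $\mathcal H$ is convex, and compact for locally uniform convergence of the derivatives up to order $p$. By the minimax theorem,
$$
\inf_{w\in L^2(\mu)}\sup_{g\in\mathcal H}\Big\{g^{(\nu)}(x)-\int wg\,d\mu+\|w\|_\mu\Big\}=\omega_\nu(x;\mu).
$$
The estimator $\int w\,dN$ has mean $\int w\alpha\,d\mu$ and variance at most $\|w\|_\mu^2$. Since $\mathcal H$ is symmetric, the upper bound follows.

For $g$ as in (2.1), the intensities $1/2\pm g/4$ lie in $\mathcal A$ and give Poisson laws with Kullback–Leibler divergence at most one. Under one of them, any estimator errs by at least $|g^{(\nu)}(x)|/4$ with probability at least $e^{-1}/4$ (Tsybakov (2009), Theorem 2.2). This gives the lower bound. $\square$

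For a general design, $\omega_\nu(x;\mu)$ is an observable random variable. The quantity $\omega_\nu(x;\mu/\lambda)$ is the accuracy that remains when all exposure is discounted by the factor $\lambda$.

## 3. Definition of the Estimator

We judge a candidate $f$ by how much its partial likelihood can be raised by local polynomial corrections on cubes of varying sizes.

A *dyadic partition* $\Pi$ is obtained from $\{\mathcal X\}$ by finitely many splits of a cube into $2^d$ equal cubes. Faces are assigned so that the cubes are disjoint. Let $r_Q$ be the side of a dyadic cube $Q$. For $g\in\mathcal H$, form the Taylor polynomial of degree $p$ at the center of $Q$, with each derivative $g^{(\nu)}$ rounded toward zero to a multiple of $r_Q^{\beta-|\nu|}$. Call the result $P_Qg$. By Taylor's theorem there is a constant $A\ge1$ such that
$$
|g^{(\nu)}-(P_Qg)^{(\nu)}|\le A\,r_Q^{\beta-|\nu|}\quad\text{on }Q,\qquad |\nu|\le p. \tag{3.1}
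$$
Define
$$
\psi_{\Pi,g}=\sum_{Q\in\Pi}1_Q\,(P_Qg)\,1\{|P_Qg|\ge2Ar_Q^\beta\},\qquad
\Psi_m=\{\psi_{\Pi,g}:\ |\Pi|=m,\ g\in\mathcal H\}.
$$
Each $\Psi_m$ is closed under change of sign. Where $\psi=\psi_{\Pi,g}$ is nonzero, (3.1) gives $|g-\psi|\le|\psi|/2$. In particular $|\psi|\le2$.

**Lemma 3.1.** *There is a constant $a$ such that $|\Psi_m|\le e^{(a-1)m}$ for all $m$.*

**Proof.** A partition into $m$ cubes corresponds to a tree with fewer than $2m$ nodes, and the tree is specified by one bit per node. The polynomial at the root has a bounded number of possible values. By (3.1), once $P_Qg$ is known, the polynomial at a child of $Q$ also has a bounded number of possible values. Multiplying over the nodes gives the result. $\square$

The log-partial likelihood ratio of $fe^\phi$ against $f$ is
$$
\mathrm{LR}(f,\phi)=\int\phi\,dN-\int(e^\phi-1)f\,d\mu .
$$
Our criterion is
$$
T(f)=\sup_{m\ge1}\ \sup_{\psi\in\Psi_m}\{\mathrm{LR}(f,\psi/2)-am\}. \tag{3.2}
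$$
It is finite, at least $-a$, and Lipschitz in the uniform norm on $\mathcal X$. Fix a sequence that is dense in $\mathcal A$ for that norm. The estimator $\hat\alpha$ is its first member with $T(\hat\alpha)\le\inf_{\mathcal A}T+1$. We estimate $\alpha^{(\nu)}$ by $\hat\alpha^{(\nu)}$.

The ingredients of (3.2) are familiar. The coding in Lemma 3.1 follows Kolmogorov and Tikhomirov (1961) and Cohen et al. (2001). Penalized likelihood over piecewise polynomials on dyadic partitions was used for Poisson data by Willett and Nowak (2007).

**Lemma 3.2.** *For every design, $P_\alpha\{T(\alpha)>y\}\le e^{-y}$ for $y\ge0$.*

**Proof.** For bounded deterministic $\phi$, the variable $\exp \mathrm{LR}(\alpha,\phi)$ is the terminal value of the stochastic exponential of
$$
\sum_i\int\big(e^{\phi(X_i)}-1\big)\{dN_i-Y_i\alpha(X_i)\,dt\}.
$$
This exponential is a nonnegative local martingale, so its mean is at most one. Markov's inequality and Lemma 3.1 bound the probability by $\sum_{m\ge1}e^{-m-y}\le e^{-y}$. $\square$

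## 4. Properties of the Estimator

Let $\Lambda_n=n^{k/(2\beta+k)}$ if $k\ge1$ and $\beta>1$, and let $\Lambda_n=\log n$ otherwise. In the first case define, for $1\le j\le p$,
$$
q_j=\frac{(\beta-j)\{k-2\beta(j-1)\}_+}{2\{(\beta-j)(2\beta+k)+\beta jk\}},\qquad
R_n(\varepsilon)=\min\Big\{\varepsilon^{1/\beta},\ \min_{1\le j\le p}(n^{q_j}\varepsilon)^{1/j}\Big\}. \tag{4.1}
$$
Put $L_n=(\log n)^{1/4}$ if $k/(2\beta)\in\{1,\dots,p-1\}$, and $L_n=1$ otherwise.

The exponents come from the scales
$$
\kappa_j=n^{q_j},\qquad h_j=\kappa_j^{-1/(\beta-j)},\qquad b_j=(h_j^k/n)^{1/(2\beta+k)}.
$$
Substitution shows that, when $q_j>0$,
$$
\kappa_j^2=n\,b_j^{2\beta j}=(h_j/b_j)^k\,b_j^{2\beta(j-1)}. \tag{4.2}
$$

### 4.1. Error bounds for an arbitrary design

**Theorem 4.1 (Upper bounds).** *Assume C1–C2. On any sample path, let $V\ge1$, and let $f_1,f_2\in\mathcal A$ satisfy $T(f_1)\le V$ and $T(f_2)\le V$. Then, for all $x\in\mathcal X$ and $|\nu|\le p$,*
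$$
|f_1^{(\nu)}(x)-f_2^{(\nu)}(x)|\le C\sqrt V\,\omega_\nu(x;\mu/\Lambda_n). \tag{4.3}
$$
*If $k\ge1$ and $\beta>1$, then also*
$$
|f_1^{(\nu)}(x)-f_2^{(\nu)}(x)|\le C\sqrt V\,n^{q_1}\omega_\nu(x;\mu), \tag{4.4}
$$
$$
|f_1(x)-f_2(x)|\le C\sqrt V\,L_n\,R_n(\omega_0(x;\mu)). \tag{4.5}
$$

The theorem applies to $f_1=\hat\alpha$ and $f_2=\alpha$ with $V=1+T(\alpha)_+$, and $E_\alpha V\le2$ by Lemma 3.2. For example,
$$
E_\alpha\sup_{x\in\mathcal X}\Big\{\frac{\hat\alpha^{(\nu)}(x)-\alpha^{(\nu)}(x)}{\omega_\nu(x;\mu/\Lambda_n)}\Big\}^2\le C. \tag{4.6}
$$
For constant $V$, the set $\{f\in\mathcal A:T(f)\le V\}$ covers $\alpha$ with probability at least $1-e^{-V}$. The theorem then bounds the widths of the resulting simultaneous bands for $\alpha$ and its derivatives.

To prepare the proof, put $g=(f_1-f_2)/2\in\mathcal H$ and fix $x$. For $0<h\le1$ let
$$
H=H(h)=\max_{|\nu|\le p}|g^{(\nu)}(x)|\,h^{|\nu|}\le1 .
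$$
When $H\ge h^\beta$, the function $G(u)=g(x+hu)/H$ satisfies the assumptions of Lemma A.1. Let $\eta$ be the constant in that lemma, and let $B$ be the ball with center $x$ and radius $\eta h/2$. The important feature of the next bound is that it involves $k$ rather than $d$.

**Lemma 4.2.** *If $H\ge h^\beta$, then for $0<y\le1$,*
$$
\int_Bg^2\,1\{|g|\ge y\}\,d\mu\le CV\{\log(2/y)+h^ky^{-k/\beta}\}. \tag{4.7}
$$

**Proof.** Let $\Pi$ be any dyadic partition and $\psi=\psi_{\Pi,g}$. Since $e^u\le1+u+u^2$ for $|u|\le1$, and $0\le f_1,f_2\le1$,
$$
2a|\Pi|+2V\ \ge\ \mathrm{LR}(f_2,\psi/2)+\mathrm{LR}(f_1,-\psi/2)\ \ge\ \frac12\int(2\psi g-\psi^2)\,d\mu .
$$
The integrand is nonnegative, because $|g-\psi|\le|\psi|/2$ where $\psi\ne0$. At points of $Q$ where $|g|\ge3Ar_Q^\beta$, we have $\psi=P_Qg$, and the integrand is $g^2-(g-\psi)^2\ge8g^2/9$. Hence
$$
\sum_{Q\in\Pi}\int_Qg^2\,1\{|g|\ge3Ar_Q^\beta\}\,d\mu\le CV|\Pi| . \tag{4.8}
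$$

Now start from $\mathcal X$, and split a cube $Q$ whenever it contains a point of $B$ at which $y\le|g|<3Ar_Q^\beta$. Only cubes with $r_Q>(y/3A)^{1/\beta}$ are split, so the procedure ends. For the resulting $\Pi$, the left side of (4.8) is at least the left side of (4.7).

It remains to count the split cubes of side $r$. Put $s=\max\{\sqrt d,(3A)^{1/\beta}\}\,r/h$. If $s>\eta/2$, at most $C$ cubes of side $r$ meet $B$. If $s\le\eta/2$, pass to the coordinates $u$. Each split cube then has volume $(r/h)^d$, lies in the ball of radius $\eta$, and lies within distance $s$ of $\{|G|\le s^\beta\}$. By Lemma A.1 there are at most $Cs(h/r)^d\le C(h/r)^k$ of them. Summing over dyadic $r$ gives $|\Pi|\le C\{\log(2/y)+h^ky^{-k/\beta}\}$. $\square$

**Proof of Theorem 4.1.** *Step 1: a competitor in (2.1).* Fix a smooth $\chi$ with $0\le\chi\le1$, equal to one near the origin and supported in the ball of radius $\eta/2$. Suppose $H\ge h^\beta$, and let $1\le j\le\max(p,1)$. Define
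$$
\kappa=H^j/h^\beta,\qquad \tilde g(x+hu)=h^\beta\chi(u)G(u)^j,\qquad I_j=\int_Bg^{2j}\,d\mu .
$$
The derivatives of $G$ up to order $p$ are bounded by $C$ on the unit ball, and $[G]_\beta\le1$. Thus $\|\tilde g\|_\beta\le C$. Moreover $\tilde g=g^j/\kappa$ near $x$, and $\|\tilde g\|_\mu^2\le I_j/\kappa^2$. Dividing $\tilde g$ by $C\sqrt V$ and using (2.1), we obtain
$$
I_j\le CV\lambda\kappa^2\quad\Longrightarrow\quad |(g^j)^{(\nu)}(x)|\le C\sqrt V\,\kappa\,\omega_\nu(x;\mu/\lambda). \tag{4.9}
$$

We use (4.9) only with $j=1$ or $\nu=0$, and we may assume $g^{(\nu)}(x)\ne0$. Then $H(h)^j/h^\beta$ is continuous, is at most one at $h=1$, and tends to infinity as $h\to0$. So any prescribed $\kappa\ge1$ is obtained for some $h$. For this $h$ we have $H\ge H^j\ge h^\beta$, as required.

*Step 2: the case $H=|g(x)|$.* By Lemma A.1, $H/2\le|g|\le CH$ on $B$. Taking $y=H/2$ in (4.7) gives
$$
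I_j\le CVH^{2j-2}\log(4/H). \tag{4.10}
$$
Hence $I_j\le CV$ for $j\ge2$. We also have $I_1\le CnH^2$. Using this when $H\le n^{-1/2}$, and (4.10) otherwise, gives $I_1\le CV\log n$. If $\beta\le1$, this is the only case.

*Step 3: the case $H>|g(x)|$.* Here $H\le h$, so $\kappa h^\beta\le h^j$, that is, $h\le\kappa^{-1/(\beta-j)}$. For $0<y\le1$, (4.7) gives
$$
I_1\le ny^2+CV\{\log(2/y)+h^ky^{-k/\beta}\}. \tag{4.11}
$$
For $j\ge2$, apply (4.7) on each set $\{2^ly\le|g|<2^{l+1}y\}$ to get
$$
I_j\le ny^{2j}+CV\Big\{1+h^k\sum_{l\ge0:\,2^ly\le1}(2^ly)^{2j-2-k/\beta}\Big\}. \tag{4.12}
$$

*Step 4: choice of $\kappa$ and $y$.* Take $j=1$, $\kappa=1$, and $y=n^{-\beta/(2\beta+k)}$. Steps 2 and 3 give $I_1\le CV\Lambda_n$, and (4.9) yields (4.3).

Let now $k\ge1$ and $\beta>1$. For $1\le j\le p$ take $\kappa=\kappa_j$, so that $h\le h_j$ in Step 3. There are three possibilities.

- If $k>2\beta(j-1)$, take $y=b_j^\beta$. The sum in (4.12) is of the order of its first term. By (4.2), and because $\log n\le C\kappa_1^2$, Steps 2 and 3 give $I_j\le CV\kappa_j^2$.
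- If $k<2\beta(j-1)$, take $y=1/n$. The sum is bounded, and $I_j\le CV$.
- If $k=2\beta(j-1)$, the same choice gives $I_j\le CV\log n$.

With $j=1$, (4.9) yields (4.4). With $\nu=0$, it yields $|g(x)|\le C\sqrt V L_n\{\kappa_j\omega_0(x;\mu)\}^{1/j}$. In the third case we have used (4.9) with $V\log n$ in place of $V$, together with $j\ge2$.

Finally take $j=1$ and $h=|g(x)|$. Then $H=h=|g(x)|$ and $\kappa=h^{1-\beta}$. By (4.10), $I_1\le CV\log(4/h)\le CV\kappa^2$. So (4.9) gives $|g(x)|^\beta\le C\sqrt V\omega_0(x;\mu)$. This completes the proof of (4.5). $\square$

### 4.2. Well-spread designs

The estimator does not pay the worst-case price when the realized exposure is well spread.

**Corollary 4.3.** *Let $V=1+T(\alpha)_+$, and let $Q\ni x$ be a dyadic cube of side $r$ with $\mu(Q)>0$. Suppose that, for some $\varrho>0$, we have $\int_QP^2d\mu\ge\varrho\,\mu(Q)\sup_QP^2$ for all polynomials $P$ of degree at most $p$. Then, for $|\nu|\le p$,*
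$$
|\hat\alpha^{(\nu)}(x)-\alpha^{(\nu)}(x)|\le C\varrho^{-1/2}r^{-|\nu|}\Big[r^\beta+\Big\{\frac{V\log(2/r)}{\mu(Q)}\Big\}^{1/2}\Big].
$$

**Proof.** Apply (4.8) to the coarsest partition containing $Q$. This gives $\int_Qg^2d\mu\le C\{r^{2\beta}\mu(Q)+V\log(2/r)\}$. By (3.1), the same holds for $P_Qg$. Now use the assumption, the polynomial inequality $|P^{(\nu)}(x)|\le Cr^{-|\nu|}\sup_Q|P|$, and (3.1) again. $\square$

If $\varrho$ is bounded below and $\mu(Q)\asymp nr^d$ at $r\asymp(\log n/n)^{1/(2\beta+d)}$, this is the usual uniform rate $(\log n/n)^{(\beta-|\nu|)/(2\beta+d)}$. Boundary points are included.

## 5. Sharpness of the Bounds

In this section $k\ge1$, $\beta>1$, and $x_0\in(0,1]\times(0,1)^k$ is fixed, with time coordinate $t_0$. Each infimum is over all estimators $\hat\tau$, and these may use knowledge of the design.

**Theorem 5.1 (The price in exposure).** *Let $|\nu|\le p$ and $\lambda_n\ge1$. The quantity*
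$$
\sup_{\text{designs satisfying C2}}\ \inf_{\hat\tau}\ \sup_{\alpha\in\mathcal A}E_\alpha\Big\{\frac{\hat\tau-\alpha^{(\nu)}(x_0)}{\omega_\nu(x_0;\mu/\lambda_n)}\Big\}^2
$$
*is bounded as $n\to\infty$ if and only if $\liminf\lambda_n/n^{k/(2\beta+k)}>0$. The same holds if the supremum is restricted to designs in which the $Y_i$ are deterministic, $\sum_iY_i(t)\le n$ for all $t$, and only the last marker is random.*

**Theorem 5.2 (The price in error).** *Let $\mathcal D_n(\varepsilon)$ be the class of designs that satisfy C2 and have $\omega_0(x_0;\mu)\le\varepsilon$ on every sample path. There are $c,C,n_0$, depending only on $\beta,k,x_0$, such that for $n\ge n_0$ and $Cn^{-1/2}\le\varepsilon\le1$,*
$$
cR_n(\varepsilon)\le\sup_{\mathcal D_n(\varepsilon)}\ \inf_{\hat\tau}\ \sup_{\alpha\in\mathcal A}\big[E_\alpha\{\hat\tau-\alpha(x_0)\}^2\big]^{1/2}\le CL_nR_n(\varepsilon).
$$

For comparison, every fixed design in $\mathcal D_n(\varepsilon)$ permits error $2\varepsilon$, by Proposition 2.1.

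**Corollary 5.3 (The marker effect).** *Let $\alpha^{(\nu)}$ be the first derivative with respect to the last marker. If $\omega_\nu(x_0;\mu)\le\varepsilon_n=o(n^{-q_1})$ on every path, then $\hat\alpha^{(\nu)}(x_0)$ is consistent, uniformly over $\mathcal A$. There are designs with $\omega_\nu(x_0;\mu)\le Cn^{-q_1}$ on every path for which no estimator is uniformly consistent.*

### 5.1. A design that confounds a marker effect with a trend

Write $x=(w,z)$, where $z$ is the last marker and $w\in\mathbb R^k$ collects time and the other markers. Let $e_1,\dots,e_d$ be the coordinate vectors, and let $\mathbf 1$ be their sum. Write $x_0=(w_0,z_0)$ and, for $\rho\ge0$, put $x^*=x_0-\rho e_d$. Let $\Gamma(w)$ be the point $(w,z)$ on the hyperplane $\mathbf 1^\top(x-x^*)=0$. Thus $\Gamma(w_0)=x^*$.

The first hypothesis is a marker effect. Given a polynomial $\pi$ with $\pi(0)=0$ and $\pi'(0)=1$, and given $0<\theta\le1$, let
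$$
\alpha_*(x)=\tfrac12+\theta\,\pi\{\mathbf 1^\top(x-x^*)\}
$$
near $\mathcal X$. We extend it by multiplying the second term by a fixed smooth cutoff. It belongs to $\mathcal A$ if $\theta\pi$ has degree at most $p$ and coefficients below a small constant.

The second hypothesis is a random trend supported on windows. A *window of size $h\le1/3$* is the cube $W=w_0-[h,2h]^k$. Put
$$
M=\Big\lfloor\Big(\frac{n\theta^2h^{2\beta}}{3p}\Big)^{1/(2\beta+k)}\Big\rfloor,\qquad b=h/M,\qquad\delta=\theta b^\beta . \tag{5.1}
$$
Divide $W$ into $M^k$ cells of side $b$. Cell $i$ has center $w_i$, with time coordinate $t_i$. We use at most $p$ windows, with disjoint interiors, each having its own $h,M,b,\delta$. Let $h_*$ be the smallest size.

Fix a smooth $\varphi$ supported in $(-1/2,1/2)^k$ and equal to one on $[-1/3,1/3]^k$. For signs $\xi_i=\pm1$ define
$$
\alpha_\xi(w,z)=\tfrac12+\sum_{\text{windows}}\ \sum_i\xi_i\,\delta\,\varphi\{(w-w_i)/b\}.
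$$
The supports are disjoint, so $\alpha_\xi\in\mathcal A$ when $\theta$ is below a small constant. The function $\alpha_\xi$ does not depend on $z$, and it equals $1/2$ at all times $t\ge t_0-h_*$.

*Cell processes.* Each window is assigned an *order* $j\in\{1,\dots,p\}$. Cell $i$ carries one counting process, which is at risk at the times $t=t_i+hb^js$, $0<s\le1$. Its exposure there is constant, with total $\delta^{-2}$. By (5.1), each window uses exposure at most $n/(3p)$. Define
$$
m_i(s)=\tanh\{N_i(t-)\operatorname{artanh}(2\delta)-s/\delta\},\qquad u_i(s)=\pi^{-1}\{b^\beta m_i(s)\},
$$
where $\pi^{-1}$ is the local inverse at zero. While the process is at risk, its covariate is
$$
X_i=\Gamma(w_i)+hb^js\,(e_1-e_d)+u_i(s)\,e_d . \tag{5.2}
$$
The first coordinate of (5.2) is the current time. Only the last coordinate depends on past events, and the rule does not involve $\alpha$.

*Anchor processes.* An *anchor* is a point $x'$ with $\pi\{\mathbf 1^\top(x'-x^*)\}=0$ and with time coordinate in $[t_0-h_*/2,t_0]$. Given $0<\sigma\le h_*/2$, it carries one process whose covariate runs deterministically along the segment from $x'-\sigma(e_1-e_d)$ to $x'$. The anchors have constant exposures and share a total of $n/3$ equally. Their number will be at most $C$. Functions in $\mathcal H$ are Lipschitz, so
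$$
|g(x')|\le C(\sigma+n^{-1/2}\|g\|_\mu),\qquad g\in\mathcal H. \tag{5.3}
$$

In all applications $\rho$ and the window sizes are small enough, and $n$ is large enough, for all covariates to lie in $\mathcal X$.

**Lemma 5.4.** *Let $\bar P$ be the average of $P_{\alpha_\xi}$ over independent fair signs. The data have the same law under $P_{\alpha_*}$ and under $\bar P$.*

**Proof.** On the anchor segments $\alpha_*=\alpha_\xi=1/2$. Along (5.2),
$$
\alpha_\xi(X_i)=\tfrac12+\delta\xi_i,\qquad\alpha_*(X_i)=\tfrac12+\delta m_i(s).
$$
Under $\bar P$ the cell processes are therefore independent mixed Poisson processes. Bayes' formula shows that $m_i(s)$ is the conditional mean of $\xi_i$ given the observed past.

By the innovation theorem, the intensity in the observed filtration is the conditional mean of the intensity in the larger filtration that includes $\xi$ (Aalen (1978)). It is thus $Y_i(1/2+\delta m_i)$, as under $\alpha_*$. The intensities of a multivariate counting process in its own filtration determine its law (Jacod (1975)). $\square$

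The data therefore carry no information on which hypothesis holds. The next lemma shows that the realized exposure measure nevertheless appears very informative about the marker.

**Lemma 5.5.** *Fix $\pi$ and $\theta$, and consider a window of order $j$ with $M\to\infty$. There is an event, determined by the processes of the window and with probability tending to one under the common law, on which*
$$
|\partial_z^jg(x^*)|\le C\big\{h^{\beta-j}+M^{-k/2}b^{-\beta(j-1)}\|g\|_\mu\big\}\quad\text{for all }g\in\mathcal H. \tag{5.4}
$$
*The constant $C$ depends only on $\beta$ and $k$.*

**Proof.** Put $v_i=u_i/b^\beta$. Since $b\to0$ and $\pi'(0)=1$, we have $v_i-m_i\to0$ uniformly, and eventually $|v_i|\le2$. Also $\delta\to0$. By the functional central limit theorem for the Poisson process, under $\bar P$ the path $v_i$ converges in distribution to
$$
v(s)=\tanh\{\sqrt2\,\mathbb B(s)+2\xi s\},
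$$
where $\mathbb B$ is a standard Brownian motion and $\xi$ is an independent fair sign.

Let $\Phi(v)$ be the minimum of $\{\int_0^1P(s,v(s))^2ds\}^{1/2}$ over bivariate polynomials $P$ of degree at most $p$ whose largest absolute coefficient is one. We claim that $\Phi(v)>0$ almost surely. Otherwise, take a nonzero $P$ of least degree that vanishes on the graph of $v$. Its derivative in the second variable is a nonzero polynomial of lower degree, and so is nonzero somewhere on the graph. The implicit function theorem then makes $v$ differentiable on an interval, which has probability zero.

The functional $\Phi$ is continuous under uniform convergence. Hence there is $c_0>0$, depending only on $p$, such that $\bar P\{\Phi(v_i)>c_0\}\ge1/2$ for large $M$. Call cell $i$ *good* if $\Phi(v_i)>c_0$.

Divide $W$ into $K^k$ equal blocks. By equivalence of norms on polynomials, we can choose the constant $K$ so that every polynomial of degree at most $p$ is, in absolute value, at least half its maximum over $W$ throughout some block. Cells are good independently. By the law of large numbers, with probability tending to one, every block contains the centers of at least $cM^k$ good cells. This is the required event.

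Let $g\in\mathcal H$ and $\zeta(w)=\partial_z^jg(\Gamma(w))$. On $W$, the function $\zeta$ is within $Ch^{\beta-j}$ of its Taylor polynomial of degree $p-j$ at $w_0$. Let $S$ be the maximum absolute value of this polynomial on $W$. Then $|\zeta(w_0)|\le CS$, and $|\zeta|\ge S/2-Ch^{\beta-j}$ on some block.

For a good cell with center in that block, expand $g$ about $\Gamma(w_i)$. By (5.2),
$$
|g(X_i)-P_i(s,v_i(s))|\le C\{(hb^j)^\beta+b^{\beta^2}\}\le Cb^{\beta j}h^{\beta-j}.
$$
Here $P_i$ has degree at most $p$, and its coefficient of $v^j$ is $b^{\beta j}\zeta(w_i)/j!$. The cell therefore contributes at least $c\,\delta^{-2}b^{2\beta j}(S-Ch^{\beta-j})_+^2$ to $\|g\|_\mu^2$. Summing over these cells, and using $\delta\le b^\beta$, gives
$$
\|g\|_\mu^2\ge cM^kb^{2\beta(j-1)}(S-Ch^{\beta-j})_+^2 .
$$
This implies (5.4). $\square$

### 5.2. Proofs of the lower bounds

Let $E$ be the intersection of the events in Lemma 5.5 over the windows used. The difference $D=\alpha_*^{(\nu)}(x_0)-\alpha_\xi^{(\nu)}(x_0)$ does not depend on $\xi$. Since $P_{\alpha_*}$ and $\bar P$ agree on $E$, averaging the two risks gives, for every $\hat\tau$,
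$$
\sup_{\alpha\in\mathcal A}E_\alpha\big[\{\hat\tau-\alpha^{(\nu)}(x_0)\}^2\,1_E\big]\ge\bar P(E)\,D^2/4 . \tag{5.5}
$$

**Proof of Theorem 5.1.** Scaling $g$ in (2.1) shows that $\omega_\nu(x;\mu/(u\lambda))\ge\sqrt u\,\omega_\nu(x;\mu/\lambda)$ for $0<u\le1$. Also, $\omega_\nu(x;\mu/\lambda)$ increases with $\lambda$. Sufficiency now follows from (4.6).

For necessity, pass to a subsequence along which $\lambda_n=o(n^{k/(2\beta+k)})$. Fix a small $\rho>0$ and take
$$
\pi(u)=u\prod_{l=1}^{p-1}\Big(1+\frac u{l\rho}\Big),\qquad\theta=\theta_0\rho^{p-1},
$$
where $\theta_0$ is a small constant. Then $\theta\pi(u)=\theta_0\prod_{l=0}^{p-1}(u+l\rho)/(p-1)!$ has small nonnegative coefficients. Thus $\alpha_*\in\mathcal A$, and
$$
D=\theta\pi^{(|\nu|)}(\rho)\ge c\rho^{p-|\nu|}.
$$
Use one window, of order one and size $h=\rho$, and put $\sigma=\rho^\beta$.

To place the anchors, consider the $p$ hyperplanes $\mathbf 1^\top y=-l$, $0\le l\le p-1$. Fix a finite set $U$ of points on them, with $-1/2\le y_1\le0$, such that any polynomial of degree at most $p$ that vanishes on $U$ vanishes on all these hyperplanes. Such a polynomial is a constant multiple of $\prod_l(\mathbf 1^\top y+l)$. Therefore $\max_U|P|+|\partial_{y_d}P(0)|$ is a norm on polynomials of degree at most $p$.

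Take $x^*+\rho U$ as the set of anchors. Applying this norm to the Taylor polynomial of $y\mapsto g(x^*+\rho y)$ gives, for $g\in\mathcal H$,
$$
\rho^{|\nu|}|g^{(\nu)}(x_0)|\le C\Big\{\max_{x^*+\rho U}|g|+\rho|\partial_zg(x^*)|+\rho^\beta\Big\}.
$$
For fixed $\rho$, (5.1) gives $\lambda_n=o(M^k)$, and also $\lambda_n=o(n)$. By (5.3) and (5.4), on $E$ and for large $n$,
$$
\omega_\nu(x_0;\mu/\lambda_n)\le C\rho^{\beta-|\nu|}.
$$
By (5.5), the quantity in the theorem is eventually at least $c\rho^{-2(\beta-p)}$. Since $\rho$ is arbitrarily small, it is unbounded.

In this design the exposures are deterministic. At most $M^{k-1}$ cells are at risk at any time, so $\sum_iY_i(t)\le n/(3\rho^2)+n/(3\rho^\beta)$. Running the construction with $\rho^{\beta+1}n$ in place of $n$ gives $\sum_iY_i(t)\le n$ and leaves the argument unchanged. $\square$

**Proof of Theorem 5.2.** The upper bound follows from (4.5), since $R_n$ is increasing and $E_\alpha V\le2$.

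For the lower bound take $\pi(u)=u$, $\theta=\theta_0$, and $\rho=c_1R_n(\varepsilon)$, where $c_1\le1$ is a small constant that may depend on $x_0$. For each $j$ with $q_j>0$, use a window of order $j$ whose size is a power of two in $(2^{-p}h_j,h_j]$. The sizes can be chosen distinct, and then the windows have disjoint interiors. Use the single anchor $x^*$, with $\sigma=\min(n^{-1/2},h_*/2)$.

For the window of order $j$, (5.1) gives $M\asymp h_j/b_j$ and $b\asymp b_j$. By (4.2), $M\to\infty$ and $M^kb^{2\beta(j-1)}\asymp\kappa_j^2$. Let $g\in\mathcal H$ with $\|g\|_\mu\le1$. On $E$, Lemma 5.5 gives
$$
|\partial_z^jg(x^*)|\le C/\kappa_j . \tag{5.6}
$$
This is trivially true also when $q_j=0$. Taylor's theorem in $z$ and (5.3) now yield
$$
|g(x_0)|\le C\Big(n^{-1/2}+\sum_{j=1}^p\frac{\rho^j}{\kappa_j}+\rho^\beta\Big)\le C(n^{-1/2}+c_1\varepsilon).
$$
So $\omega_0(x_0;\mu)\le\varepsilon$ on $E$, if $c_1$ is small and $\varepsilon\sqrt n$ exceeds a large constant.

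To obtain this bound on every path, we use the remaining third of the budget. The event $E$ is known by time $t_0-h_*$. If it fails, put two reserve processes at risk during $(t_0-\sigma,t_0]$, each with total exposure $n/6$. Give them the marker values of $x_0$ and of $x_0-n^{-1/(2\beta')}e_d$, where $\beta'=\min(\beta,2)$. Then $|g|\le Cn^{-1/2}$ at both points, and the design belongs to $\mathcal D_n(\varepsilon)$.

The reserve processes are idle on $E$, so the two laws still agree there. Finally $D=\theta_0\rho$, and $\bar P(E)\to1$ uniformly in $\varepsilon$. The result follows from (5.5). $\square$

**Proof of Corollary 5.3.** The first assertion follows from (4.4). For the second, use the last design with $\rho=0$. On $E$, (5.6) gives $\omega_\nu(x_0;\mu)\le Cn^{-q_1}$. Off $E$, a difference quotient between the two reserve points gives $\omega_\nu(x_0;\mu)\le Cn^{-(\beta'-1)/(2\beta')}$. This suffices, because
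$$
q_1<\frac{\beta-1}{2(2\beta-1)}\le\frac{\beta'-1}{2\beta'} .
$$
The marker effect is $\theta_0$ under $\alpha_*$ and zero under every $\alpha_\xi$, while the total variation distance between $P_{\alpha_*}$ and $\bar P$ tends to zero. $\square$

## 6. Examples and an Extension

### 6.1. The size of the loss

Let $k\ge1$ and $\beta>1$. If $\beta\le2$ or $k<2\beta$, then $L_n=1$ and, for $\varepsilon\le1$,
$$
R_n(\varepsilon)=\min\{n^{q_1}\varepsilon,\ \varepsilon^{1/\min(\beta,2)}\}.
$$
Table 1 evaluates this at the classical rate $\varepsilon=n^{-\beta/(2\beta+k+1)}$.

Table 1. Worst-case effect of feedback.

| $k$ | $\beta$ | Exposure discount | $n^{q_1}$ | Classical $\varepsilon$ | $R_n(\varepsilon)$ |
|---|---|---|---|---|---|
| 1 | 2 | $n^{1/5}$ | $n^{1/14}$ | $n^{-1/3}$ | $n^{-11/42}$ |
| 1 | 3 | $n^{1/7}$ | $n^{1/17}$ | $n^{-3/8}$ | $n^{-43/136}$ |
| 2 | 2 | $n^{1/3}$ | $n^{1/10}$ | $n^{-2/7}$ | $n^{-13/70}$ |
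| 5 | 2 | $n^{5/9}$ | $n^{5/38}$ | $n^{-1/5}$ | $n^{-1/10}$ |

The second term in the minimum has an interpretation in terms of boundary correction. Let $\beta=2$. In the least favorable design, with probability tending to one, the target lies at a distance of order $\rho$ from the data. Were that design fixed, enough exposure would allow a slope correction that reduces the error from order $\rho$ to order $\rho^2$. Under feedback the slope cannot be learned, and no estimator improves on order $\rho$.

### 6.2. Regression with adaptively chosen covariates

Suppose that at most $n$ responses $\Upsilon_i\in[0,1]$ are observed sequentially. Each $X_i\in[0,1]^d$ is chosen from the past, and $\Upsilon_i$ has conditional mean $\alpha(X_i)$. Let $\mu$ put mass one, and $N$ put mass $\Upsilon_i$, at each $X_i$. With $k=d-1$, Theorem 4.1, the first assertion of Theorem 5.1, Theorem 5.2, and Corollary 5.3 all remain true.

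For the upper bounds, the only probabilistic step was Lemma 3.2. It still holds, since convexity bounds the conditional mean of $e^{\phi\Upsilon_i}$ by $\exp\{(e^\phi-1)\alpha(X_i)\}$.

For the lower bounds take binary responses. Cell $i$ receives $\lfloor\delta^{-2}\rfloor$ trials, indexed by equal subintervals of $0<s\le1$, at the points $\Gamma(w_i)+u_i(s)e_d$. Now $m_i$ is the hyperbolic tangent of $\operatorname{artanh}(2\delta)$ times the excess of earlier successes over earlier failures in that cell. This is again the conditional mean of $\xi_i$. The conditional success probabilities therefore agree under the two hypotheses, and Lemma 5.4 holds. By Donsker's theorem, the limit in Lemma 5.5 becomes $\tanh\{2\mathbb B(s)+4\xi s\}$, which is again nowhere differentiable. Anchors and reserves become repeated trials at single points. The rest is unchanged.

Thus, in the martingale regression setting of Delattre and Gaïffas (2011), no estimator attains the fixed-design accuracy up to logarithmic factors for all designs when $d\ge2$ and $\beta>1$.

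## 7. Conclusion and Discussion

We have compared pointwise estimation under an arbitrary predictable design with estimation under the same design fixed in advance. With at least one marker and smoothness above one, the worst-case loss is a factor of exact order $n^{k/(2\beta+k)}$ in exposure. This is the effective number of parameters of a smooth function on a hypersurface. Feedback can make each of these parameters contribute about one unit of spurious information on the marker effect.

The least favorable designs concentrate exposure near a hypersurface, and their marker responds to aggregated event counts. The lower bounds therefore do not conflict with the theory for independent subjects. Corollary 4.3 gives a condition, which can be checked from the data, under which the usual rate survives any feedback.

Several questions remain. The estimator uses the Hölder order and radius, and we have not supplied an efficient algorithm for it. The full error function $R_n$ has been found for the intensity itself, whereas for general derivatives we have determined the price in exposure. We do not know the exact logarithmic factor in Theorem 5.2 at the exceptional pairs $(k,\beta)$, and we do not claim that the discount $\log n$ is sharp when $k=0$ or $\beta\le1$.

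## Appendix

### A. The set where a smooth function is small

Yomdin (1984) showed that the zero set of a smooth function close to a nonzero polynomial has bounded $(d-1)$-dimensional volume. We need a version for neighborhoods of sublevel sets. Like his argument, the proof counts zeros along lines. Let $B_r$ denote the ball of radius $r$ about the origin.

**Lemma A.1.** *There are $\eta\in(0,1/2)$ and $C$, depending only on $\beta$ and $d$, with the following property. Let $G:\mathbb R^d\to\mathbb R$ satisfy $[G]_\beta\le1$ and $\max_{|\nu|\le p}|G^{(\nu)}(0)|=1$. For $0<s\le1$, the points of $B_\eta$ within distance $s$ of $\{|G|\le s^\beta\}$ form a set of volume at most $Cs$. If $|G(0)|=1$, then $|G|\ge1/2$ on $B_{2\eta}$.*

**Proof.** It suffices to treat $s$ below a small constant. On $B_1$, Taylor's theorem gives, for $|\nu|\le p$,
$$
|G^{(\nu)}(u)|\le C,\qquad|G^{(\nu)}(u)-G^{(\nu)}(0)|\le C|u|^{\beta-p}. \tag{A.1}
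$$
If $|G(0)|=1$, the last assertion follows for small $\eta$, and the set in question is empty for small $s$.

Otherwise the maximum is attained at some order $j\ge1$, and in particular $\beta>1$. The homogeneous polynomial $v\mapsto\partial_v^jG(0)$ has bounded coefficients, one of which is at least one in absolute value. It is therefore at least $c$ in absolute value on a spherical cap of fixed radius. In that cap choose a set $\mathcal V$ of unit vectors, an orthogonal image of a fixed finite set on which no nonzero homogeneous polynomial of degree at most $p$ vanishes identically. By equivalence of norms,
$$
\max_{|\nu|=i}|G^{(\nu)}(u)|\le C\max_{v\in\mathcal V}|\partial_v^iG(u)|,\qquad i\le p. \tag{A.2}
$$
By (A.1), we can choose $\eta$ so that $c\le|\partial_v^jG|\le C$ on $B_{2\eta}$ for all $v\in\mathcal V$.

Let $0<l\le\eta$. Call $u\in B_\eta$ *regular* if, for every $v\in\mathcal V$, none of $G,\partial_vG,\dots,\partial_v^{j-1}G$ vanishes on the segment $\{u+yv:|y|\le l\}$. By Rolle's theorem, these functions have at most $j^2$ zeros in total on any chord of $B_{2\eta}$ parallel to $v$. By Fubini's theorem, the irregular points have volume at most $Cl$.

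We next use an elementary fact. Suppose that $F$ is continuously differentiable on $[-l,l]$, that neither $F$ nor $F'$ vanishes there, and that $\max|F'|\le K\min|F'|$. Since $|F|$ is positive and monotone, $|F|\ge(l/2)\min|F'|$ on $[-l/2,l/2]$. Hence the ratio of the largest to the smallest value of $|F|$ on this shorter interval is at most $1+2K$.

At a regular point $u$, apply this fact along the direction $v$ to $\partial_v^{j-1}G,\dots,G$ in turn, halving the interval each time. We obtain
$$
|G(u)|\ge c\,l^i|\partial_v^iG(u)|\quad(i\le j),\qquad\text{and so}\qquad|G(u)|\ge c\,l^j\ge c\,l^\beta .
$$
Using (A.2) for orders up to $j$, and (A.1) for higher orders, we conclude that $|G^{(\nu)}(u)|\le Cl^{-|\nu|}|G(u)|$ for all $|\nu|\le p$. Taylor's theorem then gives, for $|u'-u|\le s\le l$,
$$
|G(u')-G(u)|\le C|G(u)|\Big\{\sum_{i=1}^p(s/l)^i+(s/l)^\beta\Big\}\le C(s/l)|G(u)| .
$$
Take $l=K_0s$ with $K_0$ a large constant. Then $|G(u')|\ge|G(u)|/2\ge c(K_0s)^\beta>s^\beta$. So every point of the set in question is irregular, and its volume is at most $CK_0s$. $\square$
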